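\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{Worst-case iteration counts for learning $Q$-functions with generalized Benders cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warrington's $Q$-Benders algorithm approximates an optimal $Q$-function from below by adding cuts at $M$ fixed states, with inputs chosen by the current greedy policy. Under strong duality and Lipschitz assumptions it is known to reach any Bellman error tolerance $\eps$ at these points in finitely many iterations. This paper determines the worst-case number of iterations up to constant factors, for normalized data, $M\geq2$ states, a fixed number $d\geq2$ of inputs, small $\eps$ and any discount factor. The expected number is of order $M^2\eps^{-(d+1)}$ in general. It is of order $M^2\eps^{-(d+1)/2}$ when the dynamics are affine, and the cost and constraints convex, in the input. Cutting at the state with the largest error, rather than at a random state, removes one factor of $M$, and no selection rule does better. The lower bounds hold however ties are broken. They come from a delay line whose piecewise linear state cost dictates the cuts that the algorithm generates. For fixed $M\geq3$, linear systems with convex costs attain the second bound up to a power of $\log(1/\eps)$.
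\end{abstract}

\section{Introduction}

Cutting-plane methods avoid gridding a continuous control problem by representing its future costs as a pointwise maximum of lower bounds obtained from duality. This idea underlies dual dynamic programming (DDP) \cite{pp}. It was carried over to nonlinear infinite-horizon problems in \cite{gddp}, and to $Q$-functions by Warrington \cite{w}. In the policy-driven variant of the resulting $Q$-Benders algorithm, the user fixes $M$ states. Each iteration picks one of them at random and adds a cut at the greedy input. The main theorem of \cite{w} uses a volume argument to show that the Bellman error at these state-input pairs eventually falls below any tolerance $\eps>0$, but it states no rate. The experiments there show iteration counts growing about linearly in $M$, and it is suggested that picking the state with the largest error could lower them. The present paper asks how much can be guaranteed.

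Iteration bounds are available for DDP methods that follow trajectories \cite{lan,zs,jl}. With $n_x$ states and a fixed horizon, Zhang and Sun \cite{zs} prove matching bounds of order $\eps^{-n_x}$ for nonconvex problems, and a lower bound of order $\eps^{-(n_x/2-1)}$ for convex ones. Lecl\`ere \cite{lec} uses a volume argument on Bellman residuals to obtain upper bounds of order $\eps^{-(n_x+1)}$ under random sampling, also for infinite horizons. Dimension-free bounds for a fixed horizon appear in \cite{bglm}.

These results do not apply to $Q$-Benders, which follows no trajectory and searches only over the $d$ inputs at each fixed state. At a single state it is closer to Kelley's method \cite{kelley}. The classical bad examples for that method, which go back to Nemirovski \cite[Ch.~XV]{hul}, \cite[\S3.3.2]{nes}, remove small caps from a ball and choose unfavourably among tied minimizers. With a quadratic regularizer, Kelley's method closes its optimality gap in $\Theta(1/\eps)$ iterations in the worst case over all dimensions \cite{svl,szv}. In $Q$-Benders, however, the function being cut rises as cuts are added, and a cut made at one state changes the problem at the others.

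In this paper we find the worst-case iteration count under the assumptions of \cite{w}, with normalized data, $M\geq2$, fixed $d\geq2$ and small $\eps$. Its expectation is $\Theta(M^2\eps^{-(d+1)})$, so the volume argument cannot be improved. For problems that are convex in the input, with input-affine dynamics, it is $\Theta(M^2\eps^{-(d+1)/2})$. If the input cost also has a fixed small modulus of strong convexity, the worst case over all $d$ is $\Theta(M^2\eps^{-2})$. In each case the largest-error rule replaces $M^2$ by $M$, which is optimal among all rules. The lower bounds need no unfavourable tie-breaking and hold for every discount factor. We also show that linear systems attain the convex bound for all rules when $M$ is large, and nearly attain it under random selection for each fixed $M\geq3$. The hard instances depend on $\eps$ and $M$, and their state costs are piecewise linear rather than quadratic.

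Section~\ref{sec:problem} states the algorithm and the problem classes, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:delay} shows how to prescribe the algorithm's cuts, and Section~\ref{sec:lower} derives the matching lower bounds. Section~\ref{sec:linear} gives the linear examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

\subsection{Infinite-horizon control problem}

We consider the problem
\begin{align*}
V^\star(x):=\inf_{u_0,u_1,\ldots}\quad&\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\\
\text{s.~t.}\quad&x_{t+1}=f(x_t,u_t),\quad x_0=x,\\
&h(x_t,u_t)\leq0,
\end{align*}
with states in $\cX\subseteq\R^{n_x}$, inputs in $\cU\subseteq\R^d$, stage cost $\ell\geq0$ and discount factor $\gamma\in(0,1]$. Write $\cU(x):=\{u\in\cU:h(x,u)\leq0\}$. The optimal $Q$-function is $Q^\star=\ell+\gamma V^\star\circ f$, and the Bellman operator is
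\[
\cT Q(x,u):=\ell(x,u)+\gamma\inf_{u'\in\cU(f(x,u))}Q(f(x,u),u').
\]
The Euclidean norm is $|\cdot|$, and $\B$ is the closed unit ball of $\R^d$.

\subsection{The $Q$-Benders algorithm}

The algorithm maintains $Q_I=\max_{0\leq i\leq I}q_i$, starting from $q_0=\ell$. The dual of the problem defining $\cT Q_I(\hat x,\hat u)$ is to maximize
\begin{equation}\label{eq:dual}
\ell(\hat x,\hat u)+\nu^\top f(\hat x,\hat u)+\xi
\end{equation}
over $\nu$, $\lambda_c\geq0$ and $\lambda_0,\ldots,\lambda_I\geq0$ with $\sum_i\lambda_i=\gamma$, where
\begin{equation}\label{eq:xi}
\xi:=\inf_{\cX\times\cU}\Big\{-\nu^\top x+\lambda_c^\top h(x,u)+\sum_i\lambda_iq_i(x,u)\Big\}.
\end{equation}
An optimal solution gives the cut $q_{I+1}=\ell+\nu^\top f+\xi$. Every such cut lies below $Q^\star$ \cite[Lemma III.1]{w}, and under strong duality $q_{I+1}(\hat x,\hat u)=\cT Q_I(\hat x,\hat u)$.

From now on $x_1,\ldots,x_M$ denote the fixed states, and $\eps\in(0,1]$ the tolerance. Variant B of \cite[Algorithm 1]{w} repeats the following steps.
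\begin{enumerate}
\item For each $m$, choose $u_m\in\arg\min_{u\in\cU(x_m)}Q_I(x_m,u)$ and compute the Bellman error $(\cT Q_I-Q_I)(x_m,u_m)$.
\item Stop if all $M$ errors are at most $\eps$.
\item Select an index $m$ and add the cut at $(x_m,u_m)$.
\end{enumerate}
Let $T$ be the number of iterations, that is, executions of step 3. The \emph{uniform rule} used in \cite{w} selects $m$ independently and uniformly at random. The \emph{largest-error rule} selects an index whose error is largest.

\subsection{Problem classes}

\begin{ass}\label{ass:main}
For each $m$ the following hold.
\begin{itemize}
\item[(i)] $\cU(x_m)$ is a compact subset of $\B$, on which $f(x_m,\cdot)$ is Lipschitz, and $V^\star(x_m)\leq1$.
\item[(ii)] At each pair $(x_m,u_m)$ in step 1, strong duality holds and the dual optimum is attained.
\item[(iii)] Each $q_i(x_m,\cdot)$ is $1$-Lipschitz on $\cU(x_m)$.
\end{itemize}
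\end{ass}

These are the conditions under which \cite[Theorem IV.4]{w} proves finite termination, normalized by rescaling the input and the cost. We distinguish three classes, and attach a number $N$ to each.
\begin{itemize}
\item Class $\mathsf L$ contains all problems satisfying Assumption~\ref{ass:main}. Here $N:=\eps^{-(d+1)}$.
\item Class $\mathsf C$ requires in addition that $\cU(x_m)$ and $\ell(x_m,\cdot)$ be convex and $f(x_m,\cdot)$ affine. Here $N:=\eps^{-(d+1)/2}$.
\item Class $\mathsf S$ requires further that $\ell(x_m,\cdot)$ be $\mu$-strongly convex, for a given $\mu\in(0,1]$. Here $N:=1/(\mu\eps^2)$.
\end{itemize}
We assume $d\geq2$ throughout. The positive constants $c$, $C$ and $\eps_0$ may change between occurrences. They depend only on $d$, and are absolute in statements about class $\mathsf S$.

\section{Upper bounds}\label{sec:upper}

Call an iteration \emph{productive} if the error at the selected pair exceeds $\eps$. For class $\mathsf L$ the next result quantifies the argument of \cite{w}, and for class $\mathsf S$ it follows the standard progress estimate for regularized cutting planes \cite{tjha}. For class $\mathsf C$ we enlarge points to balls, as in Dudley's approximation of convex bodies \cite{dud}, and encode the rising lower bound in the radii.

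\begin{thm}[Upper bounds]\label{thm:upper}
On a problem in any of the three classes, every run has at most $CMN$ productive iterations. Consequently $T\leq CMN$ under the largest-error rule, and $\E T\leq CM^2N$ under the uniform rule.
\end{thm}
\begin{proof}
Fix $m$, and number the productive iterations that select it by $k=1,\ldots,n$. Let $u_k$ be the input, $t_k$ the minimum of $Q_I(x_m,\cdot)$, and $c_k=q_{I+1}(x_m,\cdot)$ the new cut. Since $0\leq Q_I\leq Q^\star$, we have $0\leq t_1\leq\cdots\leq t_n\leq1$. Strong duality and the retention of all cuts give
\begin{equation}\label{eq:basic}
c_k(u_k)>t_k+\eps,\qquad c_k(u_j)\leq t_j\quad(j>k).
\end{equation}
We show that $n\leq CN$.

\emph{Class $\mathsf L$.} By \eqref{eq:basic} and Lipschitz continuity,
\begin{equation}\label{eq:sep}
|u_j-u_k|+t_j-t_k>\eps\qquad(j>k).
\end{equation}
The points $(u_k,t_k)$ of $\B\times[0,1]$ are therefore $\eps/2$-separated, so $n\leq C\eps^{-(d+1)}$.

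\emph{Class $\mathsf S$.} Each $Q_I(x_m,\cdot)$ is $\mu$-strongly convex, so $t_{k+1}-t_k\geq\frac\mu2|u_{k+1}-u_k|^2$. With \eqref{eq:sep} this yields $t_{k+1}-t_k\geq\min\{\eps/2,\mu\eps^2/8\}$, and $n\leq1+8/(\mu\eps^2)$.

\emph{Class $\mathsf C$.} Each $c_k$ extends to a convex $1$-Lipschitz function on $\R^d$, and so has a subgradient $s_k$ at $u_k$ with $|s_k|\leq1$. By \eqref{eq:basic},
\begin{equation}\label{eq:sub}
s_k^\top(u_k-u_j)+t_j-t_k>\eps\qquad(j>k).
\end{equation}
If $|s_k|\leq\eps/4$ and $k<n$, then $t_{k+1}-t_k>\eps/2$. Hence at most $1+2/\eps$ indices have $|s_k|\leq\eps/4$. Group the others by the number $r\in\{1,\frac12,\frac14,\ldots\}$ with $r/2<|s_k|\leq r$, and by the integer $\lfloor t_k/r\rfloor$. There are at most $2/r$ groups for each $r$.

Consider one group, and put $\delta=\eps/r<4$. Let $B_k$ be the ball with centre $u_k$ and radius
\[
R_k=6-2\big(t_k/r-\lfloor t_k/r\rfloor\big)\in(4,6].
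\]
Write $\theta_k=s_k/|s_k|$. For $j>k$ in the group we have $R_k-R_j=2(t_j-t_k)/r\geq(t_j-t_k)/|s_k|$. Dividing \eqref{eq:sub} by $|s_k|$ thus gives
\[
\theta_k^\top u_k+R_k-\delta>\theta_k^\top u_j+R_j.
\]
So the cap of $B_k$ of depth $\delta$ in direction $\theta_k$ meets no later ball of the group, and these caps are disjoint. Each lies in $7\B$ and contains a cone of height $\delta$ and base radius $\sqrt\delta$. The group therefore has at most $C(r/\eps)^{(d+1)/2}$ members. As $d\geq2$,
\[
n\leq1+\frac2\eps+C\eps^{-(d+1)/2}\sum_rr^{(d-1)/2}\leq C\eps^{-(d+1)/2}.
\]

Summing over $m$ proves the first claim. Under the largest-error rule every iteration is productive. Under the uniform rule each is productive with conditional probability at least $1/M$, so $\E T/M\leq CMN$.
\end{proof}

\section{Benders cuts on a delay line}\label{sec:delay}

All our hard instances have a state $x=(p,z,w)$ in $\cX=\R_+^M\times\R^{n_z}\times\R^{n_z}$, the input space $\cU=\B$, and
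\begin{subequations}\label{eq:plant}
\begin{align}
f(x,u)&=(0,\ \phi(p,u),\ z),\\
h(x,u)&=|u|-\mathbf1^\top p,\\
\ell(x,u)&=\tfrac\mu2|u|^2+\gamma^{-1}\tau(z,w).
\end{align}
\end{subequations}
Here $\mu\in(0,1]$, and $\tau\geq0$ is convex and piecewise linear. The fixed states are $x_m=(e_m,0,0)$, with $e_m$ the $m$th unit vector. The map $\phi$ has one of the forms
\begin{align}
\phi(p,u)&=(p,\ u),\label{eq:lin}\\
\phi(p,u)&=(p,\ p\otimes\psi(u)),\label{eq:prod}
\end{align}
where $\psi$ is continuously differentiable and has $u$ as its first $d$ entries. Starting from $x_m$, only the first input can be nonzero. It passes through $z$ and then $w$, and the state is zero after three steps.

The part of $\nu$ that multiplies $z$ changes $Q_I(x_m,\cdot)$ at once. The part that multiplies $w$ has no effect there, but it changes $\cT Q_I(x_m,\cdot)$. Since every successor of an $x_m$ has $w=0$, the cost $\tau$ can make this second part depend on the input in an almost arbitrary way. We first describe the behaviour this permits, and then construct $\tau$.

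\subsection{Cut programs}

A \emph{piece} is a vector $a\in\R^{n_z}$, which we identify with the $M$ functions $a^m(u):=a^\top\phi(e_m,u)$ on $\B$. Under \eqref{eq:lin}, these are affine functions with a common slope and arbitrary constant terms. Under \eqref{eq:prod}, they are arbitrary members of the space $\cF$ spanned by $1$ and the entries of $\psi$. For a finite set $\cA$ of pieces, put $G^m_\cA:=\max_{a\in\cA}a^m$.

A \emph{program} consists of a finite set $\cV$ of pieces, a first piece $a_1\in\cV$ with $a_1^m>0$ on $\B$ for all $m$, and a table $\Pi:\{1,\ldots,M\}\times\B\to\cV$. Table entries that we leave unspecified, or that name a nonexistent piece, are $a_1$. The program has \emph{size} at most $B$ if, for all $a\in\cV$ and all $m$, the function $a^m$ is $B$-Lipschitz and $a^m(0)\leq B$.

A \emph{configuration} consists of a set $\cA\subseteq\cV\cup\{0\}$ of \emph{installed} pieces and a set $\cE\subseteq\cV$ of \emph{released} pieces. They will represent $Q_I$ and $\cT Q_I$ respectively. Initially $\cA=\{0\}$ and $\cE=\{a_1\}$. A configuration is \emph{live} if the following hold.
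\begin{itemize}
\item[(a)] For each $m$, the function $\frac\mu2|u|^2+G^m_\cA(u)$ has a unique minimizer $u^m$ on $\B$.
\item[(b)] For each $m$, either a single piece maximizes $a^m(u^m)$ over $\cE$, or all maximizers belong to $\cA$.
\item[(c)] For some $m$, we have $G^m_\cE(u^m)-G^m_\cA(u^m)>\eps$.
\end{itemize}
Selecting $m$ in a live configuration adds the maximizers in (b) to $\cA$, and adds $\Pi(m,u^m)$ to $\cE$. We consider only programs whose initial configuration is live.

\subsection{Realization by a stage cost}

\begin{lem}\label{lem:sim}
For every $\gamma\in(0,1]$ and every program of size at most $B$, there is a cost $\tau$ with two properties. First, problem \eqref{eq:plant} satisfies Assumption~\ref{ass:main}, with $B+2$ in place of $1$ as the bound on $V^\star(x_m)$ and on the Lipschitz constants. Second, if the program receives the indices selected by the algorithm, then the algorithm does not stop as long as all configurations so far are live. This holds for all choices of minimizers and dual solutions.
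\end{lem}
\begin{proof}
\emph{The cost.} Let $\Phi$ be the compact set of all $\phi(e_m,u)$. Let $Z\subseteq\Phi$ be the finite set of points $\phi(e_m,u^m)$ arising in live configurations. A point $\zeta\in Z$ determines $(m,u^m)$, so we may write $\Pi(\zeta)$. The first $M$ entries of any $z\in\Phi$ sum to one, so there is a vector $b_\zeta$ with
\[
b_\zeta^\top z=2\zeta^\top z-|\zeta|^2=|z|^2-|z-\zeta|^2\qquad(z\in\Phi).
\]
This expression is largest for the $\zeta$ nearest to $z$. Let $D$ bound $|b_\zeta^\top z|$ on $Z\times\Phi$. Define $\tau(z,w)$ as the maximum of zero and the linear functions
\begin{equation}\label{eq:tau}
(a_1+\rho b_\zeta)^\top z+\gamma^{-1}(\Pi(\zeta)-a_1)^\top w,\qquad\zeta\in Z.
\end{equation}
Here $\rho>0$ is small. In particular, all functions \eqref{eq:tau} are positive on $\Phi\times\{0\}$.

\emph{The cuts.} We show by induction that every cut has the form
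\[
q_i(x,u)=\ell(x,u)+\sigma_i^\top\phi(p,u)+\gamma^{-1}(\alpha_i-a_1)^\top z,
\]
beginning with $\sigma_0=0$ and $\alpha_0=a_1$. When $p=0$ only $u=0$ is feasible, and $\gamma Q_I((0,z,w),0)$ equals
\[
\Gamma(z,w):=\tau(z,w)+\max_{i\leq I}(\alpha_i-a_1)^\top z.
\]
For $\hat z=\phi(e_m,\hat u)$ we therefore have
\begin{align}
\cT Q_I(x_m,\hat u)&=\tfrac\mu2|\hat u|^2+\Gamma(\hat z,0)\nonumber\\
&=\tfrac\mu2|\hat u|^2+\max_i\alpha_i^\top\hat z+\rho\max_\zeta b_\zeta^\top\hat z.\label{eq:TQ}
\end{align}
Choose $i$ and $\zeta$ attaining these maxima. Set $\lambda_i=\gamma$, $\lambda_c=\kappa$ and $\nu=(-2\kappa\mathbf1,\nu_z,\nu_w)$, where $\nu_z=\alpha_i+\rho b_\zeta$ and $\nu_w=\gamma^{-1}(\Pi(\zeta)-a_1)$. The expression minimized in \eqref{eq:xi} vanishes at the origin and is at least
\[
\kappa(\mathbf1^\top p+|u|)+\gamma\sigma_i^\top\phi(p,u).
\]
This is nonnegative for large $\kappa$, because $|\phi(p,u)|$ is bounded by a multiple of $\mathbf1^\top p+|u|$. Thus $\xi=0$ and \eqref{eq:dual} equals \eqref{eq:TQ}. Strong duality holds, with attainment.

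Now take any optimal dual solution. Restricting \eqref{eq:xi} to $p=0$ and $u=0$ gives $\nu_z^\top z+\nu_w^\top w+\xi\leq\Gamma(z,w)$, with equality at $(\hat z,0)$. Since $\Gamma$ is convex and positively homogeneous, $\xi=0$ and $(\nu_z,\nu_w)\in\partial\Gamma(\hat z,0)$. The $p$-component of $\nu$ does not enter the cut, as that of $f$ is zero. The new cut thus has the stated form, with
\begin{equation}\label{eq:update}
\sigma_{I+1}=\bar\alpha+\rho\bar b,\qquad\alpha_{I+1}=\bar\Pi.
\end{equation}
Here $\bar\alpha$ is a convex combination of the $\alpha_i$ maximizing $\alpha_i^\top\hat z$, and $(\bar b,\bar\Pi)$ is a convex combination of the pairs $(b_\zeta,\Pi(\zeta))$ with $\zeta$ nearest to $\hat z$.

\emph{The bounds.} By \eqref{eq:update}, every $\alpha_i$ lies in the convex hull of $\cV$. Hence every $q_i(x_m,\cdot)$ is Lipschitz with constant $1+B+O(\rho)$. With $z=\phi(e_m,0)$, the zero input sequence from $x_m$ costs
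\[
\tau(z,0)+\gamma\tau(0,z)\leq\max_{a\in\cV}a^m(0)+D\rho.
\]
The first property follows for small $\rho$.

\emph{The simulation.} We maintain the invariant
\begin{equation}\label{eq:inv}
\begin{gathered}
\{\alpha_0,\ldots,\alpha_I\}=\cE,\\
\big|Q_I(x_m,u)-\tfrac\mu2|u|^2-G^m_\cA(u)\big|\leq D\rho\quad\forall m,u.
\end{gathered}
\end{equation}
It holds initially. Suppose it holds at a live configuration. By (a) and compactness, every minimizer $\hat u$ of $Q_I(x_m,\cdot)$ is as close to $u^m$ as we wish once $\rho$ is small. We may therefore arrange three things. The unique point of $Z$ nearest to $\hat z$ is $\phi(e_m,u^m)$. Every maximizer of $a^m(\hat u)$ over $\cE$ also maximizes $a^m(u^m)$. For the index in (c), $G^m_\cE(\hat u)-G^m_\cA(\hat u)>\eps+2D\rho$. There are finitely many configurations, so one $\rho$ serves for all of them.

By \eqref{eq:TQ} and \eqref{eq:inv}, the Bellman error at the index in (c) exceeds $\eps$, and the algorithm continues. If it selects $m$, then \eqref{eq:update} gives $\alpha_{I+1}=\Pi(m,u^m)$. By (b), $\bar\alpha$ is either the single piece that the program installs or a convex combination of pieces already installed. In both cases \eqref{eq:inv} is preserved, with the same bound $D\rho$.
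\end{proof}

Multiplying $\ell$ and $\eps$ by a common factor scales all cuts and leaves the run otherwise unchanged. Every program below has size at most $C$, so this rescaling restores Assumption~\ref{ass:main} and changes $\eps$ and $\mu$ only by a constant factor. It therefore suffices to construct programs that stay live for a long time.

\subsection{Prescribed sequences of cuts}

Let $a_1,\ldots,a_L$ be pieces with $a_1^m>0$ on $\B$ for all $m$, and put $a_0=0$. Write $G^m_k=\max_{i\leq k}a^m_i$, and let $S^m_k$ be the set of minimizers of $\frac\mu2|u|^2+G^m_k(u)$ on $\B$. We call the sequence a \emph{script} if, for each $k<L$,
\begin{align*}
a^m_{k+1}&>G^m_k&&\text{on $S^m_k$ for every $m$, and}\\
a^m_{k+1}&>G^m_k+\eps&&\text{on $S^m_k$ for at least one $m$.}
\end{align*}
A script is \emph{simple} if, for each $m$, the sets $S^m_0,\ldots,S^m_L$ are distinct singletons $\{u^m_k\}$. Note that $u^m_0=0$.

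\begin{lem}\label{lem:script}
The pieces of a simple script of length $L$ admit a table for which the first $L$ configurations are live, whichever indices are selected.
\end{lem}
\begin{proof}
Set $\Pi(m,u^m_k)=a_{k+2}$. Suppose $\cA=\{a_0,\ldots,a_k\}$ and $\cE=\{a_1,\ldots,a_{k+1}\}$, as is true initially for $k=0$. Then $a_{k+1}$ is the single maximizer in (b) for every $m$, and the configuration is live. Any selection installs $a_{k+1}$ and releases $a_{k+2}$.
\end{proof}

\begin{lem}\label{lem:generic}
Under \eqref{eq:prod}, any script can be made simple by adding arbitrarily small affine functions to the $a^m_k$, $k\geq1$. Strict inequalities between pieces on the sets $S^m_k$ are preserved.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\phi$ has the form \eqref{eq:prod}. If $\psi(u)=u$, the dynamics are input-affine and $n_x=M(2d+3)$.

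\begin{ass}\label{ass:par}
We have $M\geq2$ and $\eps\leq\eps_0$. For class $\mathsf S$ we also have $\eps\leq\mu\leq\eps_0$ and $d\geq\log_2N$.
\end{ass}

\subsection{Arbitrary selection rules}

The next lemma is a partial converse to \eqref{eq:basic}. A cut that removes a large error at one state can make a small change at the others, which moves their greedy inputs to prescribed points. The states can thus take turns in steering one another.

\begin{lem}\label{lem:chain}
Let $M\geq2$ and $\eps\leq1/2$. Suppose points $v_k\in\B$, numbers $t_k\in[2,C]$ and $C$-Lipschitz functions $g_k\in\cF$, for $1\leq k\leq n$, satisfy $g_k(v_k)=2\eps$ and
\begin{equation}\label{eq:chain}
t_j+\tfrac\mu2|v_k-v_j|^2+\max\{0,g_j(v_k)\}<t_k\quad(j<k).
\end{equation}
Then there is a script of length $(n-1)M+2$ whose size is bounded in terms of $C$.
\end{lem}
\begin{proof}
Define the affine function $\beta_k$ by
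\[
\tfrac\mu2|u|^2+\beta_k(u)=t_k+\tfrac\mu2|u-v_k|^2.
\]
Then $\beta_k\geq1$ on $\B$. For each $m$, form the list $a^m_1,a^m_2,\ldots$ by concatenating the blocks
\[
\beta_k-(s-1)\eta,\ \ldots,\ \beta_k-\eta,\ \beta_k,\ \beta_k+g_k
\]
for $k=1,\ldots,n$. Here $s=m$ in the first block, $s=M-1$ in the others, and $\eta>0$ is small.

By \eqref{eq:chain}, each of the first $s$ entries of block $k$ exceeds all earlier entries at $v_k$. Its sum with $\frac\mu2|u|^2$ is uniquely minimized at $v_k$, so this sum exceeds the previous minimum everywhere. The entry therefore exceeds the previous maximum at every previous minimizer, and once it is added the unique minimizer is $v_k$. The last entry of the block exceeds the previous maximum at $v_k$ by $2\eps$.

That last entry has position $m+1+(k-1)M$. Truncate all lists to length $(n-1)M+2$. Each position after the first then ends a block in one of the lists, and the first entries exceed $\eps$ everywhere. Both conditions for a script hold.
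\end{proof}

We use the following standard packing fact. For small $\delta>0$ there are an integer $J=J(\delta)$ with $c\delta^{-(d-1)/2}\leq J\leq\delta^{-(d-1)/2}$, and distinct unit vectors $\theta_0,\theta_1,\ldots$, such that
\begin{equation}\label{eq:sphere}
\theta_i^\top\theta_j\leq1-2\delta\qquad\text{whenever }0<|i-j|<J.
\end{equation}
To obtain them, take $J$ points on the sphere at mutual distances above $2\sqrt\delta$, repeat them cyclically, and perturb them slightly.

\begin{thm}[Lower bound for every rule]\label{thm:any}
Let Assumption~\ref{ass:par} hold and let $\gamma\in(0,1]$. Each of the classes $\mathsf L$, $\mathsf C$ and $\mathsf S$ contains a problem with discount factor $\gamma$ on which $T\geq cMN$, for every selection rule and all choices of minimizers and dual solutions.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:sim}--\ref{lem:generic}, it suffices to supply the data of Lemma~\ref{lem:chain} with $n\geq cN$.

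For the first two classes we find $v_k$ and $g_k$ such that $g_k\leq g_k(v_k)=2\eps$ on $\B$, and $g_j(v_k)\leq0$ whenever $0<k-j<J$. We then take
\[
t_k=2+3\eps k/J,\qquad\mu=\eps/(4J),\qquad n=\lceil J/\eps\rceil.
\]
The quadratic term in \eqref{eq:chain} is at most $\eps/(2J)$, and $t_k-t_j\geq3\eps$ when $k-j\geq J$. Hence \eqref{eq:chain} holds.

\emph{Class $\mathsf C$.} Take $\psi(u)=u$ and use \eqref{eq:sphere} with $\delta=\eps$. Set $v_k=\theta_k$ and $g_k(u)=\theta_k^\top u-1+2\eps$. Then $n\geq c\eps^{-(d+1)/2}$.

\emph{Class $\mathsf L$.} Let $s=\lfloor\log_2(1/\eps)\rfloor$. Let $v_k$ cycle through the $J=2^{sd}$ points of the grid $2^{-s}d^{-1/2}\{0,\ldots,2^s-1\}^d$, and set
\[
g_k(u)=2\eps-\eps\sum_{l=1}^d\sum_{i=0}^{s-1}\big[1-\cos\big(\omega_i(u_l-v_{k,l})\big)\big],
\]
where $\omega_i=2\pi2^i\sqrt d$. This function is $2\pi d$-Lipschitz. It lies in $\cF$ if $\psi$ lists $u$ and all $\cos(\omega_iu_l)$ and $\sin(\omega_iu_l)$, which gives $n_x=O(Md\log(1/\eps))$. Any other grid point differs from $v_k$, in some coordinate, by an odd multiple of $2^{a-s}d^{-1/2}$ with $0\leq a<s$. The cosine with $i=s-1-a$ then equals $-1$, so $g_k\leq0$ at that point. Here $n\geq c\eps^{-(d+1)}$.

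\emph{Class $\mathsf S$.} Take $\psi(u)=u$, $s=\lfloor\log_2N\rfloor\leq d$ and $n=2^s$. Number the coordinates from zero, and let $k_0,\ldots,k_{s-1}$ be the binary digits of $k-1$, least significant first. Set $v_{k,l}=\eps2^{l/4}k_l$ for $l<s$, and let the other coordinates be zero. Since $\mu\geq\eps$, we have $|v_k|^2\leq3\eps^22^{s/2}\leq3\sqrt\eps\leq1$. The function
\[
g_k(u)=2\eps+2\sum_{l<s}(2k_l-1)2^{-l/4}(u_l-v_{k,l})
\]
is $4$-Lipschitz. At $v_j$, each differing digit contributes $-2\eps$, so $g_k(v_j)\leq0$ for $j\neq k$.

Put $t_1=2$ and $t_k=t_{k-1}+\mu|v_k-v_{k-1}|^2$. On these points the squared distance is a weighted Hamming distance and obeys the triangle inequality. Thus $t_k-t_j\geq\mu|v_k-v_j|^2>0$ for $j<k$, which gives \eqref{eq:chain}. Digit $l$ changes fewer than $2^{s-l}$ times, so
\[
t_n\leq2+\mu\eps^22^s\sum_{l\geq0}2^{-l/2}\leq6.
\]
Finally $n\geq N/2$.
\end{proof}

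\subsection{Uniform selection}

In a script, every selection makes progress. To slow the uniform rule by a further factor of $M$, we let only two states make progress at any time.

\begin{thm}[Lower bound for the uniform rule]\label{thm:unif}
Let Assumption~\ref{ass:par} hold and let $\gamma\in(0,1]$. Each of the classes $\mathsf L$, $\mathsf C$ and $\mathsf S$ contains a problem with discount factor $\gamma$ on which the uniform rule has $\E T\geq cM^2N$, for all choices of minimizers and dual solutions.
\end{thm}
\begin{proof}
Take the script for two states from the previous proof and add $4$ to all its pieces. At both states, put the three functions
\[
1,\qquad3+\theta^\top u,\qquad-3\theta^\top u
\]
in front, where $\theta$ is a unit vector. The minimizer is $0$ after the first of them and $-\theta$ after the second, since $\mu\leq1$. All three are at most $4$. The result is therefore a script, and its third piece lies strictly below its first on $S^1_1$ and $S^2_1$. By Lemma~\ref{lem:generic} we obtain a simple script $b_1,\ldots,b_L$ with $L\geq cN$, whose minimizers $u^i_k$ satisfy
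\begin{equation}\label{eq:early}
b^i_3(u^i_1)<b^i_1(u^i_1),\qquad i=1,2.
\end{equation}

Split the $M$ states into $P=\lfloor M/2\rfloor$ pairs. Let $a_1$ copy $b_1$ on every pair, and equal $1$ at the unpaired state if there is one. For $2\leq k\leq L$, let $a_{j,k}$ copy $b_k$ on pair $j$ and vanish at all other states. Order the pieces as
\[
a_1,\ a_{1,2},\ldots,a_{1,L},\ a_{2,2},\ldots,a_{P,L}.
\]
Set $\Pi(m,0)=a_{1,2}$ for all $m$. If $m$ is member $i$ of pair $j$ and $1\leq k<L$, let $\Pi(m,u^i_k)$ be the successor of $a_{j,k+1}$ in this order.

We claim the following from the first iteration until the last piece is installed. The nonzero installed pieces form an initial segment of the order. The released pieces are this segment, the next piece $a_{j,k+1}$, and possibly some later pieces of the form $a_{j',3}$.

In such a configuration, pair $j$ has minimizers $u^i_k$, earlier pairs have $u^i_L$, and later pairs have $u^i_1$. Each later piece $a_{j',3}$ lies strictly below $a_1$ at all current minimizers, by \eqref{eq:early} on pair $j'$ and by positivity of $a_1$ elsewhere. Hence $a_{j,k+1}$ is the single maximizer in (b) on pair $j$, the maximizers at all other states are installed, and the configuration is live. Selecting a member of pair $j$ installs $a_{j,k+1}$ and releases its successor. Any other selection installs nothing, and the only new piece it can release is some $a_{j',3}$. This proves the claim.

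Each of the $P(L-1)$ installations after the first therefore takes $M/2$ iterations on average. By Lemma~\ref{lem:sim}, $\E T\geq P(L-1)M/2\geq cM^2N$.
\end{proof}

Theorems~\ref{thm:any} and~\ref{thm:unif} match Theorem~\ref{thm:upper}. On the instances of Theorem~\ref{thm:unif}, the largest-error rule needs fewer iterations than the uniform rule by a factor of at least $cM$.

\section{Linear examples}\label{sec:linear}

We now take $\phi$ of the form \eqref{eq:lin}. Problem \eqref{eq:plant} then has linear dynamics with $n_x=3M+2d$ and a nilpotent state matrix. Its cost and constraint are jointly convex, and all greedy inputs are unique. The new difficulty is that a piece has the same slope at every state. Steering and cutting must now be done by separate pieces, without letting all errors fall below $\eps$ in between.

Both examples use vectors $\theta_i$ as in \eqref{eq:sphere} and two kinds of pieces. A \emph{floor} has the form
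\[
\beta^m_i(u)=t^m_i-\mu\theta_i^\top u.
\]
A \emph{wall} of round $i$ has \emph{depth} $\lambda\in[0,1)$ at state $m$ if it equals $\beta^m_i(u)+\theta_i^\top u-1+\lambda$ there. The sum of $\frac\mu2|u|^2$ and the maximum of these two functions is uniquely minimized at
\begin{equation}\label{eq:proj}
u=(1-\lambda)\theta_i.
\end{equation}
Indeed, the two functions agree there, and the optimality condition holds with weight $\mu\lambda$ on the wall. Further pieces that do not exceed $\beta^m_i$ at this point leave the minimizer unchanged.

\subsection{Many states, arbitrary selection}

\begin{thm}[Linear systems, every rule]\label{thm:linany}
Let $\eps\leq\eps_0$, $M\geq\eps^{-(d-1)/2}$ and $\gamma\in(0,1]$. There is a problem of class $\mathsf C$ with linear dynamics and jointly convex cost and constraints on which every run has $T\geq cM\eps^{-(d+1)/2}$.
\end{thm}
\begin{proof}
Use \eqref{eq:sphere} with $\delta=2\eps$, so that $J\leq M$, and put $n=\lceil J/\eps\rceil$. Let $t^m_0=2$. Let $t^m_i-t^m_{i-1}$ be $4\eps$ if $i\equiv m\pmod J$, and $1/n$ otherwise. These heights are bounded for $i<n$. Choose $\mu$ so small that $\beta^m_i>\beta^m_{i-1}$ on $\B$, with a difference above $3\eps$ when $i\equiv m\pmod J$.

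For $1\leq s\leq M$, let the wall $w_{i,s}$ have depth $\eps s/M$ at the states $m>s$, and depth $2\eps+\eps s/M$ at the states $m\leq s$. Concatenate the blocks $\beta_i,w_{i,1},\ldots,w_{i,M}$ for $0\leq i<n$.

A wall of a round $j<i$ lies below $\beta^m_i$ on the segment $[0,\theta_i]$. For $i-j<J$ this follows from \eqref{eq:sphere}, and for $i-j\geq J$ the floor has risen by more than the greatest depth $3\eps$. So the minimizers in round $i$ are given by \eqref{eq:proj}, and at each state they are all distinct and nonzero.

Each wall exceeds the previous maximum at the current minimizer by the increase in depth. This is positive at all states, and for $w_{i,s}$ it exceeds $\eps$ at state $s$. Each floor likewise exceeds the previous maximum at all current minimizers, and by more than $\eps$ at some state because $J\leq M$. We have a simple script of length $(M+1)n$, and Lemmas~\ref{lem:sim} and~\ref{lem:script} apply.
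\end{proof}

\subsection{Three or more states, uniform selection}

When there are few states, the floors must rise by much less than $\eps$ in most rounds. We then keep a supply of walls at one state, long enough that random selection is unlikely to exhaust it before the next floor is installed.

\begin{thm}[Linear systems, uniform rule]\label{thm:linunif}
Let $M\geq3$, $\eps\ln^3(M/\eps)\leq\eps_0$ and $\gamma\in(0,1]$. There is a problem of class $\mathsf C$ with linear dynamics and jointly convex cost and constraints on which the uniform rule has
\[
\E T\geq\frac{c\,M^2\eps^{-(d+1)/2}}{\ln^{(d-1)/2}(M/\eps)}.
\]
\end{thm}
\begin{proof}
\emph{Parameters.} Put $K=\lceil d\ln(M/\eps)\rceil$ and use \eqref{eq:sphere} with $\delta=16K\eps$. Since $J/K\geq c(\eps K^3)^{-1/2}$, the hypothesis makes $\delta$ small and $2\delta/J<\eps$. Let $n'=\lceil J/\delta\rceil$ and $n=(M-2)n'$. The walls of round $i$, for $0\leq i<n$, will act at state $m(i)=3+\lfloor i/n'\rfloor$. State $1$ will time the rounds, and state $2$ will release the first wall of the next round.

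Let $t^m_0=2$. Let $t^m_{i+1}-t^m_i$ be $2\delta/J$ if $m=m(j)$ for some $j$ with $i-J<j\leq i$, and $1/n$ otherwise. All increments are below $\eps$, and all heights are at most $3+2\delta(n'+J)/J\leq6$.

\emph{Pieces.} The first piece is $\beta_0$. Besides the floors $\beta_0,\ldots,\beta_n$, each round has two families of pieces. For $1\leq s\leq8K$, the wall $w_{i,s}$ has depth $2s\eps\leq\delta$ at state $m(i)$. For $1\leq l<K$, the piece $\beta_{i,l}$ equals
\[
t^1_i+l/(nK)-\mu2^{-l}\theta_i^\top u
\]
at state $1$. At all other states these pieces have constant term $-3$, and so are negative. Write $\beta_{i,0}=\beta_i$ and $\beta_{i,K}=\beta_{i+1}$.

Choose $\mu$ so small that the following hold on $\B$: the $\beta^1_{i,l}$ increase strictly with $l$; $\beta^m_i<\beta^m_{i+1}<\beta^m_i+\eps$; and $\beta^{m(j)}_i>\beta^{m(j)}_j+\delta$ for $i\geq j+J$. Together with \eqref{eq:sphere}, this gives
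\begin{equation}\label{eq:slack}
w^m_{j,s}<\beta^m_i\ \text{ on }[0,\theta_i]\quad\text{if }j<i\text{ or }j=i+1,
\end{equation}
for all $m$ and $s$. The table is
\begin{align*}
\Pi(m,0)&=w_{0,1},\\
\Pi(1,2^{-l}\theta_i)&=\beta_{i,l+1}&&(0\leq l<K),\\
\Pi(2,\theta_i)&=w_{i+1,1},\\
\Pi\big(m(i),(1-2s\eps)\theta_i\big)&=w_{i,s+2}&&(0\leq s\leq8K-2).
\end{align*}

\emph{One round.} The first iteration installs $\beta_0$ and releases $w_{0,1}$. Round $i$ begins once $\beta_i$ is installed, and ends with the installation of $\beta_{i+1}$. Suppose it begins with $w_{i,1}$ released and not installed. By \eqref{eq:slack}, walls of other rounds affect neither the minimizers nor the maximizers in (b). The states therefore behave as follows.
\begin{itemize}
\item State $1$ has the successive minimizers $2^{-l}\theta_i$. At each, one selection releases $\beta_{i,l+1}$ and the next installs it. Thus $\beta_{i+1}$ is released at its $(2K-1)$th selection, and is installed no later than its $2K$th.
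\item After $s<8K$ selections in this round, state $m(i)$ has minimizer $(1-2s\eps)\theta_i$. The wall $w_{i,s+1}$ is released and exceeds the installed maximum there by $2\eps$. It is the single maximizer, because $\beta_{i+1}<\beta_i+\eps$.
\item Every other state has minimizer $\theta_i$. The single maximizer there is $\beta_{i+1}$ if that is released, and $\beta_i$ otherwise. Selecting state $2$ releases $w_{i+1,1}$.
\end{itemize}

Count selections from the start of the round. Call the round \emph{good} if state $2$ is selected before the $(2K-1)$th selection of state $1$, and state $m(i)$ is selected fewer than $8K$ times before the $2K$th selection of state $1$. In a good round all configurations are live, and the next round begins as supposed.

\emph{Probability.} Given the past, the first condition fails with probability $2^{1-2K}$. If the second fails, at most $2K$ of the first $10K$ selections from $\{1,m(i)\}$ equal $1$. By Hoeffding's inequality this has probability at most $e^{-1.8K}$. Since $n\leq M\eps^{-(d+1)/2}$, the probability that some round is not good is at most $3ne^{-K}\leq\sqrt\eps\leq1/2$.

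If all rounds are good, Lemma~\ref{lem:sim} shows that state $1$ is selected at least $nK$ times before the algorithm stops. By Wald's identity, the expected number of such selections is $\E T/M$. Therefore
\[
\E T\geq MnK/2\geq cM^2K\delta^{-(d+1)/2},
\]
which is the stated bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper gave matching upper and lower bounds on the iteration count of policy-driven $Q$-Benders, for at least two fixed states and two inputs. The bound implicit in the original volume argument is attained, and convexity in the input, with input-affine dynamics, halves its exponent. Largest-error selection saves a factor of order $M$ in the worst case and is optimal among selection rules. Discounting does not improve these bounds, and neither does stability, since every hard instance comes to rest in three steps.

Our lower bounds do not cover quadratic state costs, and in particular the linear-quadratic class tested in \cite{w}, for which better guarantees may hold. They also leave aside the cases $M=1$ and $d=1$, and the largest-error rule on linear systems with few fixed states.

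\appendix[Proof of Lemma~\ref{lem:generic}]

Under \eqref{eq:prod} the states can be treated separately, so we drop the index $m$. Add to $a_1,\ldots,a_L$ independent affine functions whose coefficients are uniform on a small interval around zero.

A strict inequality between continuous functions on the compact set $S_k$ holds with a margin on a neighbourhood of $S_k$. For small perturbations the new minimizers lie in that neighbourhood. Hence these inequalities persist, as does $a_1>0$, and we still have a script.

The set $S_0=\{0\}$ is a singleton. For $k\geq1$ we have $G_k=\max\{a_1,\ldots,a_k\}$, so adding a common term $y^\top u$ to these pieces adds it to $G_k$. The resulting minimum value is a finite concave function of $y$, and every minimizer is a supergradient of it. A concave function is differentiable almost everywhere. By Fubini's theorem, $S_k$ is almost surely a singleton.

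Now let $j<k$, and condition on the perturbations of $a_1,\ldots,a_j$, so that $S_j=\{v\}$ is fixed. Almost surely the values $a_{j+1}(v),\ldots,a_k(v)$ are distinct. The largest, say $a_i(v)$, exceeds $G_j(v)$ because $a_{j+1}(v)$ does. Thus $G_k=a_i$ near $v$. If $v\in S_k$, the optimality condition on $\B$ forces $\mu v+\nabla a_i(v)$ to be a multiple of $v$. Since $d\geq2$, this has probability zero for each $i>j$. The sets $S_0,\ldots,S_L$ are therefore almost surely distinct singletons. \hfill$\square$

\end{document}
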